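# POLICY IMPROVEMENT IN COMPACT ACTION MARKOV DECISION CHAINS: QUADRATIC CONVERGENCE FOR ALMOST ALL REWARDS WHEN THE MAXIMAL AVERAGE REWARD IS CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a compact-action Markov decision chain with $N$ states and continuous data, and add a constant $c_i$ to the rewards in each state $i$. For Lebesgue almost every $c$ the following holds. If the maximal average reward does not depend on the initial state, then unmodified policy improvement converges from every initial policy. The policies tend to the unique Blackwell optimal policy, and policies, average rewards and bias vectors all converge at a quadratic rate. No recurrence, uniqueness, convexity or smoothness condition is imposed. Dekker's two counter examples show that neither the constancy assumption nor the exceptional null set can be dropped.

For arbitrary chains we describe the limit of the average rewards. If the number of minimal closed sets is continuous, then at most $2^N$ runs, each started at a limit policy of the preceding one, solve the average optimality equations. Without that condition, no procedure which learns the model through exact linear maximizations converges to a solution in all four-state models that have one. Two nested limits suffice whenever a solution exists.

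## 1. INTRODUCTION.

When the action sets of a finite-state Markov decision chain are compact, the policy improvement procedure (PIP) in general runs forever. One then wants to know whether its iterates converge, whether the limit is optimal, and how fast it is approached. For discounted rewards Puterman and Brumelle [1] treated these questions by viewing the PIP as Newton's method. Their quadratic rate, like that of Santos and Rust [2], requires regularity of the data or of the maximizing actions.

Less is known for the average reward. Hordijk and Puterman [3] studied the unichain case, and assumed unique maximizing policies in order to obtain convergence to a Blackwell optimal policy. Dekker [4] gave two counter examples. In the first, which is multichain, the average rewards stay away from the maximum, although the number of minimal closed sets is continuous and the optimality equations therefore have a solution (Schweitzer [5]). In the second, which is unichain, bias vectors and policies fail to converge. Golubin [6] later gave a counter example to one of the results of [3], and proved convergence for unichain models in which some state is recurrent under every policy. We know of no convergence theorem for the unmodified procedure that covers, for instance, communicating models with compact action sets.

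Our main result, Theorem 4, is a converse to [4]. Dekker's first example has a maximal average reward which depends on the initial state, and his second rests on exact ties between rewards. We show that nothing else can go wrong. For almost every shift of the rewards by state-dependent constants, a constant maximal average reward implies all the conclusions sought in [3], together with a quadratic rate. This covers almost all reward shifts of every unichain, communicating or weakly communicating model. The main difficulty is that the policies along the way may be multichain or nearly so, and there is no a priori bound on hitting times or bias vectors. It is overcome in Theorem 3, which gives an explicit condition for convergence that is weaker than Golubin's.

The other theorems allow a state-dependent maximal average reward. Section 4 identifies the limit of the average rewards and shows that, under Schweitzer's condition, finitely many restarts repair the PIP. Section 6 shows that without this condition no convergent procedure built on maximization steps solves the optimality equations in all solvable models. This may be compared with recent work on robust models, where Wang and Atia [7] obtain convergent estimates of the average reward under solvability.

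Several ideas come from elsewhere. Regularity for almost all linear perturbations goes back in nonlinear programming to Spingarn and Rockafellar [8]. Generic uniqueness of optimal policies, in the sense of Baire category, was studied by Leizarowitz and Zaslavski [9]. The counting of nested limits follows Ben-Artzi, Hansen, Nevanlinna and Seidel [10].

## 2. THE MODEL.

The state space is $E=\{1,\dots,N\}$. An action $a$ in state $i$ has a reward $r_i(a)$ and a row of transition probabilities $P_i(a)$, both continuous on a nonempty compact action set. We identify the action with the pair $(r_i(a),P_i(a))$. Thus $A(i)$ is a compact subset of $\mathbb R^{1+N}$, and convergence and uniqueness of actions refer to these data.

Policies are stationary and deterministic, and form the compact set $F=\prod_iA(i)$. We write $\mathbf 1$ for the column of ones, $e_i$ for the $i$-th unit row and $\|\cdot\|$ for the maximum norm, and put
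$$(Tv)_i=\max_{a\in A(i)}\,[\,r_i(a)+P_i(a)v\,].$$

Let $\Pi(f)$ be the stationary matrix of $P(f)$. The average reward $g(f)$ and the bias $v(f)$ form the unique solution of
$$g=P(f)g,\qquad g+v=r(f)+P(f)v,\qquad \Pi(f)v=0. \tag{1}$$
The number of minimal closed sets of $f$ is the dimension of the kernel of $I-P(f)$, and $\Pi(f)$ projects on this kernel along the range. Hence $\Pi$, $g$ and $v$ are continuous on any set of policies on which that number is locally constant.

The maximal average reward is $g_i^*=\sup_fg_i(f)$. Let $A(i,g)$ be the set of actions maximizing $P_i(a)g$. The average optimality equations are
$$g_i=\max_{a\in A(i)}P_i(a)g,\qquad g_i+v_i=\max_{a\in A(i,g)}[\,r_i(a)+P_i(a)v\,],\qquad i\in E. \tag{2}$$
A vector $x$ is *superharmonic* if $P_i(a)x\le x_i$ for all $i$ and $a$. A nonempty set of states is *absorbing* if it is closed under every action.

We use the following facts about finite action sets ([11], Chapter 9). Some policy maximizes the average reward in all states at once, also among randomized policies. Its average reward is superharmonic, and it equals the vector $g$ of any solution of (2). Applying these facts to finite subsets of the $A(i)$ shows that, in the compact model:

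- $g^*$ is superharmonic;
- randomizing over finitely many actions yields at most $g^*$;
- every solution of (2) has $g=g^*$.

A policy is *Blackwell optimal* if, against each other policy, its discounted reward is at least as large in every state for all discount factors close enough to one.

## 3. THE POLICY IMPROVEMENT PROCEDURE.

We use the procedure of [4] without change.

*Step 1.* Take any $f^{(1)}\in F$ and put $n=1$.

*Step 2.* Compute $g^{(n)}=g(f^{(n)})$ and $v^{(n)}=v(f^{(n)})$ from (1).

*Step 3.* For each $i$, let $f^{(n+1)}(i)$ maximize $r_i(a)+P_i(a)v^{(n)}$ over $A(i,g^{(n)})$, retaining $f^{(n)}(i)$ if it qualifies. Increase $n$ and return to step 2.

Any sequence obtained in this way is called a *run*. A run which stops is regarded as constant from then on. We put
$$B^{(n)}=r(f^{(n+1)})+P(f^{(n+1)})v^{(n)}-v^{(n)}-g^{(n)}.$$
The usual improvement argument involves only two policies at a time, so it remains valid here ([4], [11]):
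$$g^{(n+1)}\ge g^{(n)},\qquad\text{and}\qquad v^{(n+1)}\ge v^{(n)}\ \text{ if }\ g^{(n+1)}=g^{(n)}. \tag{3}$$
Hence $\bar g=\lim g^{(n)}$ exists. It is superharmonic, because for every action $a$
$$P_i(a)g^{(n)}\le P_i(f^{(n+1)})g^{(n)}\le P_i(f^{(n+1)})g^{(n+1)}=g_i^{(n+1)}.$$

## 4. THE LIMIT OF POLICY IMPROVEMENT IN THE GENERAL CASE.

A *stationary pair* $(\nu,f)$ consists of a policy $f$ and a probability row $\nu$ with $\nu P(f)=\nu$. Its *value* is $\nu r(f)=\nu g(f)$.

For $C\subseteq E$ let $\gamma(C)$ be the largest value of a stationary pair with $\operatorname{supp}\nu\subseteq C$, and let $\gamma(C)=-\infty$ if there is no such pair. The maximum exists by compactness. A pair is *locally optimal* if its value equals $\gamma(\operatorname{supp}\nu)$.

We shall repeatedly use the following bound. Suppose that for some sequence of vectors $v^{(n)}$,
$$\limsup_n\,[\,r_i(a)+P_i(a)v^{(n)}-v_i^{(n)}\,]\le\sigma \tag{4}$$
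for every $i\in C$ and every action $a\in A(i)$ which stays in $C$. Then $\gamma(C)\le\sigma$. Indeed, if $(\nu,f)$ is a stationary pair carried by $C$, then $f(i)$ stays in $C$ for $i\in\operatorname{supp}\nu$. Averaging (4) with the weights $\nu_i$ removes $v^{(n)}$.

**LEMMA 1.** Suppose that along a subsequence of a run the set $R$ is a minimal closed set of $f^{(n+1)}$, its stationary distribution $\pi^{(n+1)}$ tends to $\nu$, and $f^{(n+1)}\to h$. Then $\bar g$ is constant on $R$, and $(\nu,h)$ is a locally optimal pair with this constant as its value.

**PROOF.** Step 3 gives $P(f^{(n+1)})g^{(n)}\ge g^{(n)}$. As in Theorem 2 of [4], equality holds on $R$. So $g^{(n)}$ is constant on $R$, say $\sigma_n$, and $\bar g$ equals $\sigma=\lim\sigma_n$ there.

For $i\in R$ the maximum of $P_i(a)g^{(n)}$ is thus $\sigma_n$. Consequently $A(i,g^{(n)})$ contains $f^{(n)}(i)$ and all actions which stay in $R$. The first fact gives $B_i^{(n)}\ge0$. The second gives, for these actions,
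$$r_i(a)+P_i(a)v^{(n)}-v_i^{(n)}\le\sigma_n+B_i^{(n)}.$$
Furthermore $\pi^{(n+1)}B^{(n)}=g_i^{(n+1)}-g_i^{(n)}\to0$ for $i\in R$. Hence $B^{(n)}\to0$ on $\operatorname{supp}\nu$, and (4) yields $\gamma(\operatorname{supp}\nu)\le\sigma$. By continuity, $(\nu,h)$ is a stationary pair of value $\sigma$. □

**THEOREM 1.** For every run in every model there are disjoint nonempty sets $C_1,\dots,C_s$ such that $\bar g$ is the smallest superharmonic vector $x$ with
$$x_i\ge\gamma(C_l),\qquad i\in C_l,\quad l=1,\dots,s. \tag{5}$$
In particular, only finitely many vectors can occur as $\bar g$ in a given model.

**PROOF.** Choose a subsequence along which the policies $f^{(n+1)}$ converge, have the same minimal closed sets $R_1,\dots,R_s$, and have convergent stationary distributions on these sets. Let $C_l\subseteq R_l$ be the support of the $l$-th limit distribution. By Lemma 1, $\bar g=\gamma(C_l)$ on $R_l$, so $\bar g$ satisfies (5).

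Let $x$ be superharmonic and satisfy (5). Then $x$ is constant on each $R_l$, so $x\ge\bar g$ on these sets. Along the subsequence,
$$x\ge\Pi(f^{(n+1)})x\ge\Pi(f^{(n+1)})\bar g\ge\Pi(f^{(n+1)})g^{(n+1)}=g^{(n+1)}.$$
Hence $x\ge\bar g$. □

Thus the PIP always optimizes within the sets $C_l$ and on the way to them. Only the choice of the sets can be wrong. In the first example of [4] the sets are $\{1\}$ and $\{2\}$, and $\{3,4\}$ is missed. Dekker observed that the missing set is found by an improvement step at the limit policy. The next theorem extends this observation to all models satisfying Schweitzer's condition.

**THEOREM 2.** Suppose that the number of minimal closed sets is continuous on $F$. Start a first run anywhere, and start each further run at any limit point of the policies of the preceding run. Then in one of the first $2^N$ runs $g^{(n)}=g^*$ for all $n$, and $v^{(n)}$ increases to a vector $v$ such that $(g^*,v)$ solves (2).

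**PROOF.** Let $G_k$ be the vector $\bar g$ of run $k$. Since $g(f)$ is continuous, run $k+1$ starts with average reward $G_k$. Hence $G_{k+1}\ge G_k$.

Let $\mathcal C_k$ be the family of nonempty sets $C$ with $G_k\ge\gamma(C)$ on $C$. These families are nonempty and increase with $k$. If $\mathcal C_{k+1}=\mathcal C_k$, then $G_k$ satisfies the inequalities (5) of run $k+1$, and Theorem 1 gives $G_{k+1}=G_k$. This happens for some $k\le2^N-1$.

In run $k+1$ all $g^{(n)}$ then equal the superharmonic vector $g=G_k$. So the first equation of (2) holds, and the sets $A(i,g^{(n)})$ do not change. By (3) the $v^{(n)}$ increase. They are bounded, since $v(f)$ is continuous, and hence have a limit $v$. Finally,
$$v^{(n+1)}-v^{(n)}=B^{(n)}+P(f^{(n+1)})(v^{(n+1)}-v^{(n)})\ge B^{(n)}\ge0.$$
Thus $B^{(n)}\to0$, which gives the second equation of (2). It follows that $g=g^*$. □

## 5. CONVERGENCE OF POLICY IMPROVEMENT WHEN THE MAXIMAL AVERAGE REWARD IS CONSTANT.

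We no longer assume anything about the number of minimal closed sets. We first prove convergence under the following condition, and then show that it holds for almost all rewards.

**Condition (C).** For each number $\sigma$ there is a state which belongs to $\operatorname{supp}\nu$ for every locally optimal pair $(\nu,f)$ of value $\sigma$.

In a unichain model with a state that is recurrent under every policy, $g^*$ is constant and (C) holds. The next theorem therefore covers the models of [6].

**THEOREM 3.** Suppose that $g^*$ is a constant vector and that (C) holds. Then in every run $f^{(n)}$ is unichain for large $n$, $g^{(n)}\to g^*$, and $v^{(n)}-v_1^{(n)}\mathbf 1$ converges to a vector $u$ with $g^*+u=Tu$.

**PROOF.** In parts (a)–(c), $S$ is any absorbing set on which $\bar g$ has a constant value $\sigma$, and all vectors are restricted to $S$. We apply the outcome to one such set in (d) and to another in (e).

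*(a) A reference state.* By Lemma 1 there is a locally optimal pair of value $\sigma$ carried by $S$. So the state $i_0$ which (C) provides for $\sigma$ lies in $S$.

There is an $\eta>0$ such that, for large $n$, the stationary distribution of every minimal closed set of $f^{(n)}$ in $S$ gives mass at least $\eta$ to $i_0$. Otherwise Lemma 1 would give a locally optimal pair of value $\sigma$ with $\nu_{i_0}=0$.

From now on $n$ is large. Then $f^{(n)}$ has only one minimal closed set in $S$, with stationary distribution $\pi^{(n)}$, and $g^{(n)}=\sigma_n\mathbf 1$. Step 3 therefore maximizes over all of $A(i)$. With $u^{(n)}=v^{(n)}-v_{i_0}^{(n)}\mathbf 1$ we have
$$B^{(n)}=Tu^{(n)}-u^{(n)}-\sigma_n\mathbf 1\ge0. \tag{6}$$
The increments $\delta_n=\sigma_{n+1}-\sigma_n$ are nonnegative and summable, and
$$\delta_n=\pi^{(n+1)}B^{(n)}\ge\eta B_{i_0}^{(n)}. \tag{7}$$

*(b) A bound on hitting times.* Fix $i\in S$ with $i\ne i_0$. Start the chain of $f^{(n+1)}$ in $i$, and let $\mu_n$ be the row of expected numbers of visits before $i_0$ is reached, time zero included. Put
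$$\tau_n=\mu_n\mathbf 1,\qquad b_n=\mu_nB^{(n)}\ge B_i^{(n)}.$$
We have $\mu_n(I-P(f^{(n+1)}))=e_i-e_{i_0}$. Together with (1) and the definition of $B^{(n)}$, this gives
$$u_i^{(n+1)}=\mu_nr(f^{(n+1)})-\sigma_{n+1}\tau_n, \tag{8}$$
$$u_i^{(n+1)}-u_i^{(n)}=b_n-\delta_n\tau_n. \tag{9}$$

Write $x^-=\max(-x,0)$. We claim that there is a constant $K$ with
$$\tau_n\le K\big(1+b_n+(u_i^{(n+1)})^-\big). \tag{10}$$
If not, then along a subsequence
$$\tau_n\to\infty,\qquad b_n/\tau_n\to0,\qquad (u_i^{(n+1)})^-/\tau_n\to0.$$
We may assume that $\mu_n/\tau_n\to\nu$ and $f^{(n+1)}\to h$. Then $(\nu,h)$ is a stationary pair with $\nu_{i_0}=0$. Dividing (8) by $\tau_n$ shows that its value is at least $\sigma$.

On the other hand, $b_n/\tau_n\to0$ and $B^{(n)}\ge0$ imply that $B^{(n)}\to0$ on $\operatorname{supp}\nu$ along the subsequence. By (6) and (4), $\gamma(\operatorname{supp}\nu)\le\sigma$. So $(\nu,h)$ is locally optimal with value $\sigma$, contrary to the choice of $i_0$. This proves (10), and we take the same $K$ for all $i$.

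*(c) Monotonicity up to summable errors.* Once $K\delta_n\le\frac12$, (9) and (10) give
$$u_i^{(n+1)}\ge u_i^{(n)}+\tfrac12B_i^{(n)}-K\delta_n\big(1+(u_i^{(n+1)})^-\big),\qquad i\ne i_0.$$
Let $m_n=1+\max_{i\in S}(u_i^{(n)})^-$. It follows that $(1-K\delta_n)m_{n+1}\le m_n$. Since $\sum\delta_n<\infty$, the $m_n$ are bounded. Using (7) for the state $i_0$, we obtain a constant $K'$ such that
$$u^{(n+1)}\ge u^{(n)}+\tfrac12B^{(n)}-K'\delta_n\mathbf 1\quad\text{on } S.$$
Hence each $u_i^{(n)}$ has a limit in $(-\infty,+\infty]$, and $B_i^{(n)}\to0$ whenever that limit is finite.

*(d) The limit $\bar g$ is maximal.* Since $\bar g$ is superharmonic, the states in which it takes its smallest value $\sigma$ form an absorbing set. Let $S$ be a minimal absorbing subset of it. Let $S_0$ consist of the states of $S$ in which $u^{(n)}$ has a finite limit. It contains $i_0$.

For $i\in S_0$ and any action $a$, (6) shows that $P_i(a)u^{(n)}$ is bounded above. As $u^{(n)}$ is bounded below on $S$, the row $P_i(a)$ is carried by $S_0$. Thus $S_0$ is absorbing, and so $S_0=S$.

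Therefore $B^{(n)}\to0$ on $S$, and $\gamma(S)\le\sigma$ by (4). Because $S$ is absorbing, $g_i^*\le\gamma(S)$ for $i\in S$. Since $g^*$ is constant, we get $g^*\le\sigma\mathbf 1\le\bar g$, that is, $\bar g=g^*$.

*(e) The limits are finite everywhere.* We may now take $S=E$ in (a)–(c), with $g^*=\sigma\mathbf 1$. Suppose that $u_i^{(n)}\to+\infty$ for some $i$. By (8), $\tau_n\to\infty$. As in (b), we obtain a stationary pair of value at least $\sigma$ with $\nu_{i_0}=0$. No stationary pair has a value above $\sigma$, so this pair is locally optimal with value $\sigma$. This again contradicts the choice of $i_0$.

Hence $u^{(n)}$ converges and $B^{(n)}\to0$. The theorem follows from (6). □

For $c\in\mathbb R^N$ let $M_c$ be the model with rewards $r_i(a)+c_i$ and unchanged transition probabilities. We need three facts from real analysis.

**(F1)** Lipschitz functions on $\mathbb R^N$ are differentiable almost everywhere. Two of them have equal gradients at almost every point at which they are equal ([12], Section 3.1).

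**(F2)** A Lipschitz map $\mathbb R^N\to\mathbb R^N$ sends null sets to null sets. By the area formula, it also sends the set on which its derivative is singular to a null set ([12], Sections 2.4 and 3.3).

**(F3)** Let $\varphi$ be a finite convex function on $\mathbb R^N$. At almost every $w$ it is differentiable, and there is a matrix $H$ such that
$$p=\nabla\varphi(w)+H(w'-w)+o(\|w'-w\|)$$
uniformly over the subgradients $p$ of $\varphi$ at $w'$. This is Alexandrov's theorem in the form due to Mignot [13].

**THEOREM 4.** For every compact-action model there is a Lebesgue null set $Z\subset\mathbb R^N$ with the following property. Let $c\notin Z$, and suppose that the maximal average reward $g^*$ of $M_c$ is constant. Then $M_c$ has a unique Blackwell optimal policy $f^*$, and $(g^*,v(f^*))$ solves (2). Moreover, for every run of the PIP in $M_c$ there are $K<\infty$ and $0<q<1$ such that
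$$\|g^{(n)}-g^*\|+\|v^{(n)}-v(f^*)\|+\|f^{(n)}-f^*\|\le Kq^{2^n},\qquad n=1,2,\dots \tag{11}$$

**PROOF.** Throughout, $r$ and $T$ refer to the unshifted rewards.

*(a) Condition (C).* Whether a set $C$ carries a stationary pair does not depend on $c$. If it does, then
$$\gamma_c(C)=\max\{\nu r(f)+\nu c:\ (\nu,f)\text{ stationary},\ \operatorname{supp}\nu\subseteq C\}$$
is a convex Lipschitz function of $c$. There are finitely many such functions. By (F1) there is a null set $Z_1$ outside which they are all differentiable, and any two with equal values have equal gradients.

If $(\nu,f)$ is locally optimal in $M_c$ and has support $C$, then $\nu$ is a subgradient of $\gamma_c(C)$ at $c$. For $c\notin Z_1$ it is the gradient. Locally optimal pairs of equal value therefore have the same $\nu$, and (C) holds.

*(b) Regularity of all solutions.* Consider the Lipschitz map
$$\Phi(w)=w+w_1\mathbf 1-Tw.$$
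Each component of $T$ is convex. Let $W$ consist of the points at which (F3) fails for some component, together with those at which the derivative of $\Phi$ is singular. By (F2) and (F3), $Z_2=\Phi(W)$ is a null set. We take $Z=Z_1\cup Z_2$.

Let $c\notin Z$, let $g^*=\sigma\mathbf 1$, and consider any run. By Theorem 3, $g^{(n)}=\sigma_n\mathbf 1$ for large $n$, and
$$w^{(n)}=v^{(n)}+(\sigma_n-v_1^{(n)})\mathbf 1$$
converges to a vector $w$ with $w_1=\sigma$ and $\Phi(w)=c$. Since $c\notin Z_2$, we have $w\notin W$.

If an action attains the maximum in $(Tw)_i$, its transition row is a subgradient of that component at $w$, and hence equals the gradient. Its reward is then determined as well. So exactly one policy $f^*$ attains $Tw$. Put
$$J(f)=I+\mathbf 1e_1-P(f).$$
The matrix $J(f^*)$ is the derivative of $\Phi$ at $w$, so it is nonsingular. It follows that $f^*$ is unichain, since otherwise the kernel of $I-P(f^*)$ would contain a vector $x\neq0$ with $x_1=0$. Hence $g(f^*)=g^*$, the bias $v(f^*)$ differs from $w$ by a constant vector, and these vectors solve (2).

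*(c) The rate.* For large $n$ the policy $f^{(n+1)}$ attains $Tw^{(n)}$, so its rows are subgradients at $w^{(n)}$. Put $d_n=\|w^{(n)}-w\|$. By (F3),
$$\|P(f^{(n+1)})-P(f^*)\|=O(d_n). \tag{12}$$
Let
$$\Delta_n=r(f^*)+P(f^*)w-r(f^{(n+1)})-P(f^{(n+1)})w.$$
Since $f^*$ is maximizing at $w$ and $f^{(n+1)}$ is maximizing at $w^{(n)}$,
$$0\le\Delta_n\le\big(P(f^{(n+1)})-P(f^*)\big)(w^{(n)}-w).$$
Thus $\|\Delta_n\|=O(d_n^2)$.

Equations (1) give $J(f^{(n+1)})w^{(n+1)}=r(f^{(n+1)})+c$. Combining this with $\Phi(w)=c$ yields
$$J(f^{(n+1)})(w^{(n+1)}-w)=-\Delta_n.$$
By (12), $J(f^{(n+1)})$ tends to the nonsingular matrix $J(f^*)$. Therefore $d_{n+1}=O(d_n^2)$. As $d_n\to0$, we have $d_n=O(q_0^{2^n})$ for some $0<q_0<1$.

From (12) and the definition of $\Delta_n$ we also get $\|f^{(n+1)}-f^*\|=O(d_n)$. For $f$ near $f^*$ the stationary distribution is $\pi=e_1J(f)^{-1}$, and
$$g(f)=\mathbf 1\pi\,(r(f)+c),\qquad v(f)=(I-\mathbf 1\pi)J(f)^{-1}(r(f)+c).$$
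These expressions are Lipschitz in $f$ near $f^*$. This proves (11) with $q=\sqrt{q_0}$.

*(d) Blackwell optimality.* As $\beta\uparrow1$, the $\beta$-discounted reward of $f^*$ is
$$V_\beta=g^*/(1-\beta)+v(f^*)+o(1).$$
For an action $a\ne f^*(i)$ we therefore have
$$r_i(a)+c_i+\beta P_i(a)V_\beta-(V_\beta)_i\ \longrightarrow\ r_i(a)+P_i(a)w-(Tw)_i<0.$$
For $a=f^*(i)$ the left side is zero. Given $f\ne f^*$, multiply the vector of these left sides by $(I-\beta P(f))^{-1}$. The product is the discounted reward of $f$ minus $V_\beta$. For $\beta$ near one it is nonpositive, and negative in some state. So $f^*$ is the only Blackwell optimal policy. In particular, it does not depend on the run. □

In a unichain, communicating or weakly communicating model, $g^*$ is constant for every $c$. Hence, if $c$ is drawn from any density, however concentrated near zero, then with probability one all runs satisfy (11). The shift changes the average reward of each policy by at most $\|c\|$. The constants in (11) depend on the model, on $c$ and on the run, and no uniform bound on the number of iterations is claimed.

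Neither restriction in Theorem 4 can be dropped. The second example of [4] is unichain and has runs whose policies and bias vectors diverge, so $Z$ cannot in general be empty.

The first example of [4] fails for every $c$ with $\|c\|<\frac12$. Along the run given there, the only minimal closed sets are two absorbing states with rewards 1 and 2. Such a shift therefore changes each $g^{(n)}$ by an increasing affine transformation. The sets $A(i,g^{(n)})$ are singletons and are unaffected, so the policies stay the same. Their average rewards remain below $\frac52$, whereas the closed set $\{3,4\}$ yields more than $\frac52$.

## 6. OTHER PROCEDURES IN THE GENERAL CASE.

It remains to ask whether some other procedure converges to a solution of (2) whenever one exists. For this we must say what a procedure may do.

A *question* consists of a state $i$ and a finite list of linear functions of $(r_i(a),P_i(a))$ with arbitrary real coefficients. Its *answer* is the exact action obtained by maximizing these functions successively over $A(i)$. Remaining ties are broken by appending the coordinate functions to the list.

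A *finite procedure* is a deterministic rule which asks finitely many questions, each depending on the earlier answers, and then produces an output. The number of questions may depend on the answers, and the computations between questions are unrestricted. Step 3 of the PIP is a question with two functions, and an evaluation of $T$ needs one question per state. Successive approximations, vanishing discount methods and linear programming over generated actions can all be carried out in this way.

**THEOREM 5.** Let $\Gamma_1,\Gamma_2,\dots$ be finite procedures, each of which produces a pair $(g,v)$ for every four-state model in which (2) is solvable. Then in some such model the outputs are unbounded, or none of their limit points solves (2). In particular, they do not converge to a solution.

**PROOF.** The example of [4] uses an irrational number which rational iterates cannot reach. We adapt this device to an arbitrary procedure.

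*(a) The models.* Let $\theta\in(1,2)$ be irrational. Let $\theta_m^-<\theta<\theta_m^+$ be the adjacent multiples of $4^{-m}$.

In state 1, action $[p,\lambda]$ earns $\lambda(1+p)$, moves to state 2 with probability $p$, and otherwise stays. The set $A(1)$ consists of $[\frac12,\theta]$ and the actions $[\frac12\pm2^{-m},\theta_m^-]$, $m\ge2$. State 2 earns 0 and returns to state 1. State 3 is absorbing and earns $-1$.

In state 4, action $[p,s,\lambda]$ earns $s$, moves to state 1 with probability $p$, moves to state 3 with probability $\lambda p$, and otherwise stays. Let $o$ be the action with $p=s=0$.

For $j\ge2$ define the *centre* $a_j=[4^{-j},2^{-j},\theta]$. For $m\ge j$, its $m$-th *layer* consists of the four actions
$$[\,(1\pm2^{-m})4^{-j},\ (1\pm2^{-m})2^{-j},\ \theta_m^+\,].$$
Let $t=(t_2,t_3,\dots)$ with $t_j\in\{0,1,\dots,\infty\}$. *Cluster* $j$ consists of the layers with $j\le m\le j+t_j$, together with $a_j$ if $t_j=\infty$. The set $A(4)$ consists of $o$ and all clusters. It is compact.

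Let $X$ be the set of sequences $t$ with at most one infinite entry. We give it the product topology, in which $k\to\infty$ in each factor has its usual meaning.

*(b) The solutions.* In states 1, 2 and 3, equations (2) say that $g_1=g_2=\theta$, $v_1-v_2=\theta$ and $g_3=-1$. In state 4,
$$P_4([p,s,\lambda])g-g_4=p\,[\theta-\lambda-(1+\lambda)g_4].$$
Every $\theta_j^+$ occurs as a value of $\lambda$, so the first equation of (2) forces $g_4\ge0$. If $g_4>0$, then $A(4,g)=\{o\}$, and the second equation gives the contradiction $g_4=0$.

So $g_4=0$, and $A(4,g)$ consists of $o$ and the centres that are present. Put $U=(1+\theta)v_4-v_1-\theta v_3$. The second equation in state 4 is then equivalent to
$$U\ge2^j\quad\text{whenever } t_j=\infty. \tag{13}$$
Thus (2) is solvable for every $t\in X$.

*(c) The answers.* We claim that for each question there is at most one *critical* value of $\theta$ such that, for all other $\theta$, the answer has rational coordinates and is locally constant in $t$. For states 2 and 3 this is trivial.

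In state 4 a linear function has, up to a constant, the form
$$\ell=\alpha s+(x+\lambda y)p.$$
Functions with $\alpha=x=y=0$ may be deleted from the list. Let $\ell$ be the first one remaining. Call $\theta$ critical if $\alpha=x+\theta y=0$, and suppose that it is not.

The maximum of $\ell$ on layer $m$ of cluster $j$ is at least
$$\ell(a_j)+2^{-m}\big(|\alpha|2^{-j}+|x+\theta y|4^{-j}\big)-2|y|4^{-m-j},$$
which exceeds $\ell(a_j)$ for large $m$. Since the layers tend to $a_j$, the maximizers in the complete cluster lie in finitely many layers. Hence the maximizers in cluster $j$ form a finite set of rational actions, and this set is the same for all large $t_j$, including $t_j=\infty$.

Only finitely many clusters matter, as two cases show.

- If $\alpha>0$, or if $\alpha=0<x+\theta y$, then $\ell>0$ on layer $j$ of cluster $j$ for some $j$. This layer is always present. The clusters tend to $o$, where $\ell=0$, so those with large index contain no maximizer.
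- If $\alpha<0$, or if $\alpha=0>x+\theta y$, then $\ell<0$ on all clusters with large index, and $o$ is better.

In both cases the bound on the index is independent of $t$. So the maximizers of $\ell$ on $A(4)$ form a finite rational set which is locally constant in $t$. This set determines the answer.

In state 1 the first nontrivial function is $\alpha\lambda(1+p)+xp$ plus a constant. Call $\theta$ critical if $\alpha\theta+x=0$. Otherwise the same comparison of $2^{-m}$ with $4^{-m}$ shows that $[\frac12,\theta]$ is not a maximizer. The answer is then rational and independent of $t$. This proves the claim.

*(d) The choice of $\theta$ and $t$.* There are countably many finite sequences of rational answers. So the procedures $\Gamma_k$ together can ask only countably many questions after such sequences. Fix an irrational $\theta$ which is critical for none of these questions.

By induction on the number of questions, every $\Gamma_k$ receives only rational answers, whatever $t\in X$ is. Its output is therefore locally constant on $X$. Let $U_k(t)$ be the value of $U$ at this output.

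Suppose that the outputs are bounded for every $t\in X$. The sequences without an infinite entry form a completely metrizable space $X_0$, which is covered by the closed sets
$$\{t\in X_0:\ U_k(t)\le K\text{ for all }k\},\qquad K=1,2,\dots$$
By Baire's theorem, one of these sets contains all $t\in X_0$ with certain prescribed entries $t_2,\dots,t_J$.

For the corresponding $K$, choose $j>J$ with $2^j>K$. Let $t\in X$ have the prescribed entries and $t_j=\infty$. This $t$ is a limit of points of that closed set, so $U_k(t)\le K<2^j$ for all $k$. By (13), no limit point of the outputs solves (2). □

We finally show that one more limit is enough. The first step is to approximate $g^*$ with a guaranteed error. The inequalities (14) below are those of the usual linear program; for infinite action sets see Renault and Venel [14]. Two-sided bounds for total reward models with compact sets of transition rows are given by Heck et al. [15].

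**LEMMA 2.** For every $N$ and $\varepsilon>0$ there is a finite procedure which, in every $N$-state model, produces a vector $x$ with $\|x-g^*\|\le\varepsilon$.

**PROOF.** *Lower bounds.* Ask in turn all questions with two rational functions. Once every state has received an answer, let $g'\le g^*$ be the maximal average reward of the finite model formed by the answers so far. We show that $g'$ increases to $g^*$.

Fix a policy $f$ and a state $i$, and let $S$ be the support of $P_i(f)$. Maximizing $\sum_{j\in S}P_{ij}(a)$ selects exactly the actions carried by $S$. Take this as the first function and let the second range over all rational ones. The answers then have the same closed convex hull as the set of actions carried by $S$, and that set contains $f(i)$.

So $f$ is a limit of finite randomizations of answers whose matrices eventually have the same zero entries as $P(f)$. By Section 2 their average rewards tend to $g(f)$. Hence $\lim g'\ge g(f)$.

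*Upper bounds.* With $2N$ questions one can test whether a pair $(x,h)$ satisfies
$$P_i(a)x\le x_i,\qquad r_i(a)+P_i(a)h-h_i\le x_i\qquad\text{for all } i,a. \tag{14}$$
If it does, then $g(f)\le\Pi(f)x\le x$ for every $f$, so $x\ge g^*$. We show that rational solutions exist with $x$ arbitrarily close to $g^*$.

Let $Q$ be the convex hull of the points $(r_i(a)-g_i^*,\,P_i(a)-e_i)$. It is compact. Its points of the form $(s,0)$ correspond to stationary distributions of finitely randomized policies. So such points exist, and they all have $s\le0$.

For $\delta>0$, separate $Q$ strictly from the ray $\{(s,0):s\ge\delta\}$. The coefficient of $s$ is nonnegative, and it is not zero because $Q$ contains a point $(s,0)$. Normalizing it to one gives a vector $h$ with $Th-h\le g^*+\delta\mathbf 1$. A nearby rational $h$ satisfies the same inequality with $2\delta$.

The superharmonic vectors form a convex cone $H$ which contains the constants and is closed under minima. Its linear span $H-H$ is a lattice, since $(x-y)^+=x-\min(x,y)$. A linear sublattice of $\mathbb R^N$ containing the constants consists of all vectors that are constant on the blocks of some partition. So rational vectors are dense in the span. They are then dense in $H$, which is convex and has interior points in its span. In particular, some rational $x\in H$ lies between $g^*+2\delta\mathbf 1$ and $g^*+4\delta\mathbf 1$, and $(x,h)$ satisfies (14).

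The procedure alternates between improving $g'$ and testing the next rational pair. It stops when some pair that has passed the test satisfies $x\le g'+\varepsilon\mathbf 1$. □

**THEOREM 6.** Let $x^{(m)}$ be given by Lemma 2 with $\varepsilon=m^{-2}$, and put
$$L_mv=T(v+mx^{(m)})-(m+1)x^{(m)},\qquad v^{k,m}=\big(\tfrac12(I+L_m)\big)^k\,0 .$$
Each pair $(x^{(m)},v^{k,m})$ is the output of a finite procedure. In every model in which (2) is solvable,
$$\lim_{k\to\infty}\ \lim_{m\to\infty}\ (x^{(m)},v^{k,m})$$
exists and solves (2).

**PROOF.** The first assertion follows from Lemma 2. Up to an error which tends to zero, $(L_mv)_i$ equals
$$\max_{a\in A(i)}\big[\,r_i(a)+P_i(a)v-g_i^*-m\,(g_i^*-P_i(a)g^*)\,\big].$$
Since (2) is solvable, the expression multiplied by $m$ is nonnegative and vanishes exactly on $A(i,g^*)$. By compactness $L_mv\to Lv$, where
$$(Lv)_i=\max_{a\in A(i,g^*)}[\,r_i(a)+P_i(a)v\,]-g_i^*.$$
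All these maps are nonexpansive, so $v^{k,m}\to v^k=(\frac12(I+L))^k0$ as $m\to\infty$.

The fixed points of $L$ are the vectors $v$ for which $(g^*,v)$ solves (2). There is at least one, and the distance from $v^k$ to any fixed point does not increase with $k$.

Ishikawa [16] proved that if the averaged iterates $v^k$ of a nonexpansive map $L$ on a Banach space are bounded, then $\|Lv^k-v^k\|\to0$. Hence a subsequence of $v^k$ tends to a fixed point. Since the distance to that point does not increase, the whole sequence converges to it. □

Dekker attributed the failure in his first example to a discontinuity in the second maximization of step 3. Theorems 5 and 6 show that, on the class of all solvable models, no rearrangement of the maximization steps removes this difficulty. Solving the two nested equations (2) takes exactly two nested limits.

## REFERENCES

[1] Puterman, M.L. and S.L. Brumelle. "On the convergence of policy iteration in stationary dynamic programming". Math. Oper. Res. 4, 1979, p. 60-69.

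[2] Santos, M.S. and J. Rust. "Convergence properties of policy iteration". SIAM J. Control Optim. 42, 2004, p. 2094-2115.

[3] Hordijk, A. and M.L. Puterman. "On the convergence of policy iteration in finite state undiscounted Markov decision processes: the unichain case". Math. Oper. Res. 12, 1987, p. 163-176.

[4] Dekker, R. "Counter examples for compact action Markov decision chains with average reward criteria". Commun. Statist. Stochastic Models 3, 1987, p. 357-368.

[5] Schweitzer, P.J. "On undiscounted Markovian decision processes with compact action spaces". RAIRO Oper. Res. 19, 1985, p. 71-86.

[6] Golubin, A.Y. "A note on the convergence of policy iteration in Markov decision processes with compact action spaces". Math. Oper. Res. 28, 2003, p. 194-200.

[7] Wang, Y. and G. Atia. "Vector Bellman theory for multichain robust average-reward Markov decision processes". arXiv:2609.28792, 2026.

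[8] Spingarn, J.E. and R.T. Rockafellar. "The generic nature of optimality conditions in nonlinear programming". Math. Oper. Res. 4, 1979, p. 425-430.

[9] Leizarowitz, A. and A.J. Zaslavski. "Uniqueness and stability of optimal policies of finite state Markov decision processes". Math. Oper. Res. 32, 2007, p. 156-167.

[10] Ben-Artzi, J., A.C. Hansen, O. Nevanlinna and M. Seidel. "Can everything be computed? On the solvability complexity index and towers of algorithms". arXiv:1508.03280, 2015.

[11] Puterman, M.L. "Markov Decision Processes: Discrete Stochastic Dynamic Programming". Wiley, New York, 1994.

[12] Evans, L.C. and R.F. Gariepy. "Measure Theory and Fine Properties of Functions". CRC Press, Boca Raton, 1992.

[13] Mignot, F. "Contrôle dans les inéquations variationelles elliptiques". J. Funct. Anal. 22, 1976, p. 130-185.

[14] Renault, J. and X. Venel. "Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces". Math. Oper. Res. 42, 2017, p. 349-376.

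[15] Heck, L., K. Phalakarn, Y.C. Tsai, S. Akshay and S. Junges. "Solving undiscounted robust MDPs with general uncertainty sets". arXiv:2612.07599, 2026.

[16] Ishikawa, S. "Fixed points and iteration of a nonexpansive mapping in a Banach space". Proc. Amer. Math. Soc. 59, 1976, p. 65-71.
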